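\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\ten}[1]{\boldsymbol{\mathcal{#1}}}
\newcommand{\T}{\ten{T}}
\newcommand{\V}{\ten{V}}
\newcommand{\W}{\ten{W}}
\newcommand{\Y}{\ten{Y}}
\newcommand{\A}{\mat{A}}
\newcommand{\C}{\mat{C}}
\newcommand{\I}{\mat{I}}
\newcommand{\Q}{\mat{Q}}
\newcommand{\U}{\mat{U}}
\newcommand{\X}{\mat{X}}
\newcommand{\Lam}{\boldsymbol{\Lambda}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\norm}[1]{\|#1\|_F}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of the Approximation Guarantee\\ for Higher-Order Low-Rank Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
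This paper gives a short proof of a theorem of Rabusseau and Kadri: for responses that are tensors of order $p$, their algorithm HOLRR solves ridge regression under a multilinear rank constraint to within a factor $p+1$. We view the algorithm as an optimal matrix regression followed by $p$ projections, each of which adds at most the optimal value to the loss. The proof is self-contained and uses no Tucker decomposition of the optimum. It also shows that the factor $p+1$ is not needed on the ridge term.
\end{abstract}

\section{Introduction}

Rank constraints are a standard way of sharing information between the outputs of a regression model. For vector outputs the constrained least squares problem has a closed-form solution. For outputs that are tensors of order $p$, the coefficients have $p+1$ modes, and one would like to bound the rank along all of them at once. \citet{RK16a,RK16b} introduced the spectral algorithm HOLRR for this problem. Their main theorem states that its loss is at most $p+1$ times the minimum.

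We reprove this theorem by imposing the rank constraints one at a time. With only the input constraint present, the task is a matrix regression, which the first step of HOLRR solves exactly. Each output constraint is then enforced by an orthogonal projection. By Pythagoras' theorem, this raises the loss by at most the squared norm of the discarded part of the responses, and every feasible model has a squared residual at least that large.

\paragraph{Related work.}
The closest work is the proof of Theorem~2 in \citet{RK16a}, which first turns the regression into an optimization problem over $p+1$ subspaces. Our argument does without this reduction. HOLRR is also presented in the surveys of \citet{Cichocki17} and \citet{Liu23}; we know of no earlier proof of its guarantee by a different route.

The tools we use are classical. The matrix problem was solved by \citet{Anderson51} and \citet{Izenman75}, and with a ridge term by \citet{Mukherjee11}. Its solution contains the theorem of \citet{Eckart36}, and we derive it using the usual argument for the maximum principle of \citet{Fan49}. The idea of charging one optimal error to each mode, which Rabusseau and Kadri also use, comes from the analysis of the truncated higher-order SVD (HOSVD); see \citet{DeLathauwer00} and \citet{Grasedyck10}.

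\paragraph{Paper outline.}
Section~\ref{sec:prelim} fixes notation and treats the matrix case. Section~\ref{sec:main} states the tensor problem and the algorithm, proves the guarantee, and compares the argument with the original one.

\section{Preliminaries}
\label{sec:prelim}

Matrices are written $\mat{T}$ and tensors $\T$. For both, $\langle\cdot,\cdot\rangle$ is the entrywise inner product and $\norm{\cdot}$ is its norm. The \emph{top $R$ eigenvectors} of a matrix are any $R$ linearly independent eigenvectors for its $R$ largest eigenvalues, counted with multiplicity, arranged as columns. Ties may be broken arbitrarily.

\subsection{Tensors and Multilinear Rank}

Our conventions follow \citet{Kolda09}. A \emph{mode-$n$ fiber} of $\T$ is a vector of entries in which only the $n$th index varies. These fibers are the columns of the \emph{matricization} $\mat{T}_{(n)}$.

\paragraph{Mode-$n$ product.}
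The tensor $\T\times_n\mat{B}$ results from multiplying every mode-$n$ fiber by $\mat{B}$. Products along different modes commute, and $(\T\times_n\mat{B})\times_n\mat{B}'=\T\times_n\mat{B}'\mat{B}$.

\paragraph{Multilinear rank.}
We write $\rank(\T)$ for the list of the ranks of $\mat{T}_{(1)},\mat{T}_{(2)},\dots$, and we compare such lists entry by entry.

\subsection{Low-Rank Regression}

Let $\X\in\R^{N\times d}$, $\mat{Y}\in\R^{N\times m}$, $\gamma\ge0$ and $1\le R\le d$. Put $\A=\X^\top\X+\gamma\I$ and $\C=\X^\top\mat{Y}$, and suppose that $\A$ is invertible, hence positive definite. The ridge loss of $\mat{V}\in\R^{d\times m}$ is
\begin{equation}
\label{eq:loss}
\ell(\mat{V})=\norm{\X\mat{V}-\mat{Y}}^2+\gamma\norm{\mat{V}}^2
=\norm{\mat{Y}}^2-2\langle\C,\mat{V}\rangle+\langle\mat{V},\A\mat{V}\rangle .
\end{equation}
The matrix $\A^{-1}\C\C^\top$ is self-adjoint for the inner product defined by $\A$, so it has a real eigenbasis. The following classical result is the only one we need.

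\begin{proposition}
\label{prop:lrr}
Let $\U$ be top $R$ eigenvectors of $\A^{-1}\C\C^\top$, and let $\mat{W}=\U(\U^\top\A\U)^{-1}\U^\top\C$. Then $\ell(\mat{W})\le\ell(\mat{V})$ whenever $\rank(\mat{V})\le R$.
\end{proposition}

\begin{proof}
We have $\C\C^\top\U=\A\U\Lam$, where the diagonal matrix $\Lam$ holds the $R$ largest eigenvalues. Hence
\[
\langle\mat{W},\A\mat{W}\rangle=\langle\C,\mat{W}\rangle
=\Tr\big((\U^\top\A\U)^{-1}\U^\top\C\C^\top\U\big)=\Tr\Lam ,
\]
and $\ell(\mat{W})=\norm{\mat{Y}}^2-\Tr\Lam$.

Let $\Q$ be the orthogonal projection onto the row space of $\mat{V}$, so that $\langle\C,\mat{V}\rangle=\langle\C\Q,\mat{V}\rangle$. Completing the square in~\eqref{eq:loss}, with $\mat{D}=\mat{V}-\A^{-1}\C\Q$ and $\mat{S}=\C^\top\A^{-1}\C$, gives
\[
\ell(\mat{V})=\norm{\mat{Y}}^2-\Tr(\Q\mat{S})+\langle\mat{D},\A\mat{D}\rangle
\ \ge\ \norm{\mat{Y}}^2-\Tr(\Q\mat{S}).
\]
Computed in an orthonormal eigenbasis of $\mat{S}$, this trace is a weighted sum of the eigenvalues of $\mat{S}$, which are nonnegative. The weights are the diagonal entries of $\Q$ in that basis, so they lie in $[0,1]$ and add up to $\rank(\mat{V})\le R$. Since $\mat{S}=\C^\top(\A^{-1}\C)$ and $(\A^{-1}\C)\C^\top$ have the same nonzero eigenvalues with the same multiplicities, $\Tr(\Q\mat{S})\le\Tr\Lam$.
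\end{proof}

The case $\X=\I$, $\gamma=0$ is the Eckart--Young theorem: for orthonormal top $R$ eigenvectors $\U$ of $\mat{Y}\mat{Y}^\top$,
\begin{equation}
\label{eq:ey}
\norm{\U\U^\top\mat{Y}-\mat{Y}}^2\le\norm{\mat{V}-\mat{Y}}^2
\qquad\text{whenever }\rank(\mat{V})\le R .
\end{equation}

\section{Low-Rank Regression with Tensor Outputs}
\label{sec:main}

\subsection{Problem Formulation}

The data are inputs $\X\in\R^{N\times d_0}$, responses $\Y\in\R^{N\times d_1\times\cdots\times d_p}$, a parameter $\gamma\ge0$, and integers $1\le R_i\le d_i$ for $0\le i\le p$. Call $\V\in\R^{d_0\times\cdots\times d_p}$ \emph{feasible} if $\rank(\V)\le(R_0,\dots,R_p)$. The problem is to minimize
\[
\Loss(\V)=\norm{\V\times_1\X-\Y}^2+\gamma\norm{\V}^2
\]
over the feasible tensors.

\subsection{The HOLRR Algorithm}

Algorithm~\ref{alg:holrr} is the procedure of \citet{RK16a}, with the $i$th output mode numbered $i+1$ throughout. Its first line requires $\A=\X^\top\X+\gamma\I$ to be invertible, as it always is for $\gamma>0$. We assume nothing else about the data. The output is feasible because its mode-$(i+1)$ fibers lie in the column space of $\U_i$ for each $0\le i\le p$.

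\begin{algorithm}[ht]
\caption{\texttt{HOLRR} \citep{RK16a}}
\label{alg:holrr}
\begin{algorithmic}[1]
\STATE $\U_0\leftarrow$ top $R_0$ eigenvectors of $\A^{-1}\X^\top\mat{Y}_{(1)}\mat{Y}_{(1)}^\top\X$
\STATE $\U_i\leftarrow$ orthonormal top $R_i$ eigenvectors of $\mat{Y}_{(i+1)}\mat{Y}_{(i+1)}^\top$, for $1\le i\le p$
\STATE $\mat{M}\leftarrow(\U_0^\top\A\U_0)^{-1}\U_0^\top\X^\top$
\STATE $\ten{G}\leftarrow\Y\times_1\mat{M}\times_2\U_1^\top\cdots\times_{p+1}\U_p^\top$
\STATE \textbf{return} $\W=\ten{G}\times_1\U_0\times_2\U_1\cdots\times_{p+1}\U_p$
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}

\paragraph{Approximation guarantees.}
We compare the output with an arbitrary feasible tensor. The last assertion below is Theorem~2 of \citet{RK16a}.

\begin{theorem}
\label{thm:main}
For every feasible $\V$, the output $\W$ of Algorithm~\ref{alg:holrr} satisfies
\[
\Loss(\W)\ \le\ \Loss(\V)+p\,\norm{\V\times_1\X-\Y}^2 .
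\]
In particular, $\Loss(\W)\le(p+1)\,\Loss(\W^*)$ for any optimal feasible tensor $\W^*$.
\end{theorem}

\begin{proof}
For $1\le i\le p$, the map $P_i:\T\mapsto\T\times_{i+1}\U_i\U_i^\top$ is an orthogonal projection that commutes with mode-$1$ products. Lines 4 and 5 say that $\W=\W_p$, where
\[
\W_0=\Y\times_1\U_0\mat{M},\qquad \W_i=P_i\W_{i-1}.
\]
The mode-$1$ matricization of $\W_0$ is the matrix of Proposition~\ref{prop:lrr} for the data $\X,\mat{Y}_{(1)}$ and the rank $R_0$. As $\rank(\mat{V}_{(1)})\le R_0$, we get $\Loss(\W_0)\le\Loss(\V)$.

For $i\ge1$, the residual of $\W_i$ is a sum of two orthogonal tensors:
\[
\W_i\times_1\X-\Y=P_i(\W_{i-1}\times_1\X-\Y)+(P_i\Y-\Y).
\]
Applying $P_i$ increases neither the norm of $\W_{i-1}\times_1\X-\Y$ nor that of $\W_{i-1}$, so
\begin{equation}
\label{eq:step}
\Loss(\W_i)-\Loss(\W_{i-1})\ \le\ \norm{P_i\Y-\Y}^2\ \le\ \norm{\V\times_1\X-\Y}^2 .
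\end{equation}
The second inequality is~\eqref{eq:ey} for $\mat{Y}_{(i+1)}$. It applies because the mode-$(i+1)$ fibers of $\V\times_1\X$ are linear combinations of those of $\V$, and therefore span at most $R_i$ dimensions. Summing~\eqref{eq:step} over $i$ proves the first assertion. The second follows by taking $\V=\W^*$, since $\gamma\ge0$.
\end{proof}

\paragraph{Comparison with the original proof.}
The argument of \citet{RK16a} has five stages:
\begin{enumerate}
\item[(i)] absorbing the ridge term into an augmented data set;
\item[(ii)] writing the unknown in Tucker form and solving a least squares problem with Kronecker structure for its core (their Theorem~1);
\item[(iii)] recasting the task as a choice of $p+1$ projections, and representing $\W^*$ by such projections;
\item[(iv)] optimizing each projection separately, by quoting the solutions of an ordinary and of a generalized trace maximization problem (their Proposition~1);
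\item[(v)] splitting the error over the modes, and comparing each projection of $\W^*$ with the product of all of them.
\end{enumerate}
The first three stages serve to express both losses as projection errors. They are not needed here. The first inequality in~\eqref{eq:step} holds for the regularized loss of any tensor, and the second uses only the ranks of $\V$. Thus we never show that the core $\ten{G}$ is optimal, and we never describe $\W^*$. Stage~(iv) corresponds to Proposition~\ref{prop:lrr}, which is proved in full. There, projecting onto the row space of $\mat{V}$ avoids the generalized maximization problem. What remains of stage~(v) is~\eqref{eq:step}.

\paragraph{Tightness.}
For $\X=\I$ and $\gamma=0$, Algorithm~\ref{alg:holrr} returns a truncated HOSVD of $\Y$. \citet[Theorem~1.2]{Fahrbach25} construct, for each order $p+1\ge2$ and each $\varepsilon>0$, a tensor and ranks for which a truncated HOSVD has squared error at least $(p+1)/(1+\varepsilon)$ times the minimum. The constants in Theorem~\ref{thm:main} therefore cannot be lowered in general.

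\section{Conclusion}

We derived the guarantee for HOLRR from one matrix inequality, applied once per mode, and Pythagoras' theorem. The argument works directly with the regularized loss and an arbitrary feasible tensor. As a result, the factor $p+1$ multiplies only the squared residual of that tensor, while its ridge penalty is counted once.

\end{document}
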